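\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Specialization Cascade in the ReLU Soft Committee Machine\\ at Large Finite Width and High Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the hidden units of a soft committee machine specialize simultaneously, as the usual site-symmetric ansatz assumes. For Rectified Linear Unit (ReLU) activation, Gaussian inputs and a matching teacher with $K$ equivalent orthogonal units, we determine the global minima of the high-temperature free energy over all overlap matrices. The input dimension is sent to infinity first, and $K$ is finite but sufficiently large. We prove that the transition which is continuous at $K=\infty$ splits into a cascade of first-order transitions. The units specialize one at a time until a fraction close to $\rho_*\approx0.1168$ has done so, and the rest then follow in one avalanche. Site symmetry fails precisely inside this narrow window. The overlap of a unit jumps by about $\frac25(K^{-1}+b^2)$ if all units have a small bias $b$, so for $b\ne0$ the jumps stay finite as $K$ grows. The result extends to a class of activations containing leaky ReLU and GELU. At fixed $K$, the phases persist in the quenched model at sufficiently high finite temperature.
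\end{abstract}

\maketitle

\section{Introduction}

Statistical mechanics describes learning from examples through the overlaps between the weight vectors of a student and those of a teacher \cite{Engel,SST}. With $K$ hidden units there are of order $K^2$ overlaps. It is customary to reduce them to three by assuming \emph{site symmetry}, also called committee symmetry. Every student unit is taken to have the same overlap with its own teacher unit, and a common overlap with all the others. Specialization is then a collective event by construction: either all units take part or none does.

This ansatz underlies the classical theory of committee machines \cite{Schwarze,Kang,Biehl,Ahr} and its extensions to general activations \cite{Oostwal,Citton,Ortiz}, and it is still adopted as a hypothesis in recent work \cite{Defilippis}. It has been tested by Monte Carlo simulation \cite{Biehl} and by inspection of the full Hessian \cite{Oostwal}. Neither test excludes a lower minimum elsewhere.

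We consider the soft committee machine (SCM) with ReLU activation $g(x)=\max(x,0)$. For sigmoidal units the site-symmetric theory gives a first-order transition when $K\ge3$ \cite{Biehl}. For ReLU, Oostwal, Straat and Biehl \cite{Oostwal} reported a continuous transition for all $K$ in the high-temperature limit. Afanah and Rosenow \cite{AR} carried out the replica calculation for $K\to\infty$ at inverse temperature $\beta$. They found a continuous transition at $\alpha_c=2\pi/\beta+(\pi-2)/2$ examples per weight, and noted that their ansatz does not address sequential specialization.

Successive equilibrium transitions are known when the features of the target have unequal strengths. Replica calculations find them for heterogeneous readout weights \cite{Barbier}, for attention heads \cite{Catteau}, and for a wide student learning a multi-index teacher \cite{Baglioni}. In the SCM all teacher units are equivalent, so nothing in the task suggests an order. Do the student units nevertheless specialize one after another?

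We show that they do, at high temperature and for all sufficiently large $K$. The equilibrium state passes through phases with exactly $1,2,\dots,m_*$ specialized units and then jumps to the phase in which all $K$ are specialized. For ReLU,
\[
m_*/K\longrightarrow\rho_*\approx0.1168 .
\]
All these transitions are first order. Without a bias the jumps are of order $1/K$, which is consistent with the continuous transition of Ref.~\cite{AR} at $K=\infty$. The continuity at finite $K$ reported in Ref.~\cite{Oostwal}, however, fails for large $K$. On any fixed compact range of $\alpha\beta>0$, we also prove that site symmetry is exact on both sides of the cascade. We are not aware of an earlier proof of either the failure or the validity of the ansatz for this free energy at large $K$.

Section~II introduces the free energy. Section~III states the phase diagram, derives it from two propositions, and extends it to small $\beta>0$. The propositions are proved in Appendices~A and B.

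\section{Method}

For a standard Gaussian input $\bm\xi\in\mathbb R^N$, the student and teacher outputs are
\begin{equation}
\sigma=\frac1{\sqrt K}\sum_{i=1}^K g\Big(\frac{\bm J_i\cdot\bm\xi}{\sqrt N}-b\Big),\qquad
\tau=\frac1{\sqrt K}\sum_{j=1}^K g\Big(\frac{\bm B_j\cdot\bm\xi}{\sqrt N}-b\Big),
\end{equation}
with $\bm J_i^2=N$ and $\bm B_i\cdot\bm B_j=N\delta_{ij}$. The bias $b$ is not trained, and $b=0$ is the model of Refs.~\cite{Oostwal,AR}. The training error $\epsilon_t$ is the mean of $(\sigma-\tau)^2/2$ over $P=\alpha NK$ independent examples, and the generalization error $\varepsilon_g$ is its expectation. The Gibbs measure has density proportional to $e^{-\beta P\epsilon_t}$ on the product of spheres.

Following Ref.~\cite{Citton}, we use the Hermite coefficients $g_n=\langle g(u-b)\mathrm{He}_n(u)\rangle$, with $u$ standard normal. Two units with overlap $x$ have the correlation
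\begin{equation}
\sum_{n\ge0}\frac{g_n^2}{n!}x^n=g_0^2+\nu\,[\,px+h(x)\,],\qquad \nu=g_2^2,\qquad h(x)=\tfrac12x^2+O(x^3).
\end{equation}
The Taylor coefficients of $h$ are nonnegative. Let $Q_{ij}=\bm J_i\cdot\bm J_j/N$, $R_{ij}=\bm J_i\cdot\bm B_j/N$ and $\Sigma=Q-RR^T$. Taking $N\to\infty$ and then $\beta\to0$ at fixed $\lambda=\nu\alpha\beta$ gives the free energy \cite{Biehl,Oostwal}
\begin{equation}\label{F}
F=\lambda\Big\{\frac12\sum_{i\ne j}[pQ_{ij}+h(Q_{ij})]-\sum_{i,j}[pR_{ij}+h(R_{ij})]\Big\}-\frac12\ln\det\Sigma .
\end{equation}
The braces equal $K\varepsilon_g/\nu$ up to an additive constant. We justify this limit in Sec.~III\,C. The function $F$ is to be minimized over all $R$ and all symmetric $Q$ with $Q_{ii}=1$ and $\Sigma\succ0$. It diverges at the boundary, so minimizers exist. It is invariant under separate relabelings of the student and teacher units.

Write $\bar h$ for $h$ at $b=0$. We make two assumptions on the activation.
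\begin{enumerate}
\item[(G1)] $g$ is Lipschitz, its odd part is linear, and $g_1,g_2,g_4\neq0$ at $b=0$.
\item[(G2)] $(1-x^2)\bar h'(x)/x$ has a negative derivative with respect to $x^2$ on $[0,1)$.
\end{enumerate}
Thus $\bar h$ is even, and
\begin{equation}
\bar h(x)=\tfrac12x^2+\gamma x^4+\dots,\qquad \gamma>0,\qquad A:=\tfrac14-\gamma>0 .
\end{equation}
The function $h$ is analytic in $(b,x)$ for small $b$ and $|x|<1$. Since $g'$ is bounded, $h\to\bar h$ in $C^1[-1,1]$ as $b\to0$. By (G2), the infinite-width free energy per unit,
\begin{equation}\label{phi}
\varphi_\lambda(\Delta)=-\lambda\bar h(\Delta)-\tfrac12\ln(1-\Delta^2),
\end{equation}
has a unique minimizer on $[0,1)$. This minimizer vanishes for $\lambda\le1$, grows continuously for $\lambda>1$, and is nondegenerate for $\lambda\ne1$.

Condition (G2) holds whenever the odd Taylor coefficients of $\bar h'$ decrease strictly. For ReLU at $b=0$,
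\begin{equation}
\bar h'=\arcsin,\qquad \nu=\frac1{2\pi},\qquad p=\frac\pi2,\qquad \gamma=\frac1{24},\qquad A=\frac5{24}.
\end{equation}
Leaky ReLU has the same $\bar h$. For GELU, successive coefficients have the ratios $(2j+1)^2(2j+5)^2/[8(j+1)(2j+3)^3]<1$, $j\ge0$.

Below, $\kappa=1/K$, $\one$ is the all-ones vector, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $R_i$ is the $i$th row of $R$. With $\Lambda=\Sigma^{-1}$, the stationarity conditions are
\begin{equation}\label{stat}
\Lambda_{ij}=\lambda[p+h'(Q_{ij})]\quad(i\ne j),\qquad (\Lambda R)_{ij}=\lambda[p+h'(R_{ij})].
\end{equation}
Our main tool is an exact expansion about an arbitrary stationary point $(Q^*,R^*)$. Put
\begin{gather*}
H=R-R^*,\qquad \Gamma=Q-Q^*,\qquad W=\Lambda_*^{1/2}(\Sigma-\Sigma_*)\Lambda_*^{1/2},\\
h_x(z)=h(x+z)-h(x)-h'(x)z,\qquad \psi(x)=x-\ln(1+x).
\end{gather*}
Since $-\ln\det(\Lambda_*\Sigma)=\tr\psi(W)-\tr W$, and the terms linear in $(\Gamma,H)$ cancel by Eq.~\eqref{stat}, we have
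\begin{equation}\label{exact}
F-F^*=\frac12\tr H^T\Lambda_*H-\lambda\sum_{i,j}h_{R^*_{ij}}(H_{ij})+\frac\lambda2\sum_{i\ne j}h_{Q^*_{ij}}(\Gamma_{ij})+\frac12\tr\psi(W).
\end{equation}

We also need the site-symmetric states $R=S\one\one^T+\Delta I$, $Q=(1-C)I+C\one\one^T$. Set $a=(1-C-\Delta^2)^{-1}$ and $a'=\lambda[p+h'(C)]$. Such a state is stationary, with $\Lambda=aI+a'\one\one^T$, if
\begin{gather}
1+(K-1)C-(KS+\Delta)^2=\frac1{a+Ka'},\qquad aS+a'(KS+\Delta)=\lambda[p+h'(S)],\label{SC}\\
a\Delta=\lambda[h'(S+\Delta)-h'(S)].\label{Delta}
\end{gather}
Substitute $KS+\Delta=1+\kappa\hat s$ and $C=\kappa^2\hat c$ in Eqs.~\eqref{SC} and divide by $\kappa$. The equations become analytic at $\kappa=0$, where they read
\begin{equation}\label{SC0}
\hat c-2\hat s=\frac1{\lambda p},\qquad \lambda p\,\hat s=(\lambda-a)(1-\Delta).
\end{equation}
By the implicit function theorem, $\hat s$ and $\hat c$ are analytic in $(\kappa,b,\lambda,\Delta)$ for small $\kappa,b$ and for $(\lambda,\Delta)$ in any compact subset of $(0,\infty)\times[0,1)$.

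The choice $\Delta=0$ solves Eq.~\eqref{Delta}. We call it the unspecialized state and denote its parameters by $S_0,C_0,a_0,\dots$. It defines an overlap scale $\eta$ and a reduced control parameter $t$:
\begin{equation}\label{eta}
\eta=\frac{\lambda h'''(S_0)}{12A},\qquad t\eta^2=a_0-\lambda h''(S_0).
\end{equation}
Since $dg_3/db=-g_4$ and $g_3=0$ at $b=0$, we have $h'''(0)=[24\gamma+o(1)]b^2$. Hence
\begin{equation}
\eta=[\lambda+o(1)]\,\eta_0,\qquad \eta_0:=\frac{2\gamma}{A}\Big(\frac1K+b^2\Big).
\end{equation}
In particular, $\kappa=O(\eta)$. For bounded $t$, Eq.~\eqref{eta} determines $\lambda$ as an analytic function of $(\kappa,b,t)$, with $\lambda\to1$ and $d\lambda/dt=-[1+o(1)]\eta^2$.

\section{Results and Discussion}

The phase diagram is governed by a single function of the fraction $\rho\in[0,1]$ of specialized units. With $r=1-\rho$, it is
\begin{equation}\label{G}
G(\rho)=\frac34+A-\frac r2+\frac{3r^2}8+\min_y\Big[\Big(A+\frac r4\Big)y^2+\frac{y^4}8-(1+2A)ry\Big].
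\end{equation}
We define $\rho_*=1-r$ from the unique solution with $0<y<1$ of
\begin{equation}\label{rho}
r=\frac{y(4A+y^2)}{2+4A-y},\qquad 3r^2=y^2(8A+y^2).
\end{equation}
In the following theorem, $o(1)$ refers to $K\to\infty$ and $b\to0$, at any relative rate and uniformly in $m$ and $\lambda$.

\begin{theorem}\label{main}
Let $g$ satisfy (G1) and (G2), and fix $0<\lambda_-<1<\lambda_+<\infty$. For all sufficiently large $K$ and sufficiently small $|b|$ there are thresholds
\[
\lambda_1<\lambda_2<\dots<\lambda_{m_*}<\lambda_{\rm av},\qquad m_*=[\rho_*+o(1)]K,
\]
all tending to $1$, with the following properties. For every other $\lambda\in[\lambda_-,\lambda_+]$, the global minimizer of $F$ is unique up to relabeling.
\begin{enumerate}
\item[(i)] For $\lambda<\lambda_1$ it is site symmetric with $\Delta=0$.
\item[(ii)] Between $\lambda_m$ and the next threshold, exactly $m$ units are specialized: $R_{ii}=1/K+[1+o(1)]\eta_0$ for $i\le m$, and every other entry of $R$ is $[1+o(1)]/K$.
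\item[(iii)] For $\lambda>\lambda_{\rm av}$ it is site symmetric with $\Delta\ge[1-o(1)]\eta_0$.
\end{enumerate}
The thresholds satisfy
\begin{equation}\label{thresholds}
\lambda_m-\lambda_1=\frac{2\eta_0^2}{K}\big[G'(m/K)-G'(0)+o(1)\big],
\end{equation}
and so does $\lambda_{\rm av}$, with $\rho_*$ in place of $m/K$. The generalization error drops by $[1+o(1)]\nu\eta_0^2/(2K)$ at each $\lambda_m$, and by $[1-\rho_*+o(1)]\nu\eta_0^2/2$ at $\lambda_{\rm av}$.
\end{theorem}

For ReLU, Eqs.~\eqref{rho} reduce to $9(5+6y^2)^2=(5+3y^2)(17-6y)^2$, with root $y\approx0.95322$. Thus
\begin{equation}
\rho_*\approx0.1168,\qquad \eta_0=\tfrac25(K^{-1}+b^2),\qquad \lambda_{\rm av}-\lambda_1\approx0.088\,\eta_0^2/K .
\end{equation}

\subsection{Solutions near the transition}

Two facts about $F$ enter the proof. The first, proved in Appendix~A, supplies one stationary point for each number of specialized units.

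\begin{proposition}\label{branches}
For $(\kappa,b,t)$ near $(0,0,2A)$ and every $m\in\{0,\dots,K\}$, $F$ has a stationary point, called branch $m$, with $R=S_0\one\one^T+\eta X$. As $(\kappa,b,t)\to(0,0,2A)$, uniformly in $m$, we have $X_{ii}\to1$ for $i\le m$, while all other entries of $X$ are $O(\kappa)$. Branches $0$ and $K$ are site symmetric, the former with $\Delta=0$. The free energy of branch $m$ exceeds that of the unspecialized state by $\eta^4e_m$, where
\begin{equation}\label{em}
e_m=m\,\theta(b,t)+\mathcal G(\kappa,b,t,m/K).
\end{equation}
Here $\theta$ is analytic near $(0,2A)$, $\mathcal G$ is analytic near $\{(0,0,2A)\}\times[0,1]$, and
\[
\theta(0,2A)=0,\qquad \partial_t\theta(0,2A)=\tfrac12,\qquad \mathcal G(0,0,2A,\rho)=G(\rho).
\]
\end{proposition}

The second, proved in Appendix~B, excludes all other candidates.

\begin{proposition}\label{global}
Take any sequence with $K\to\infty$, $b\to0$, $\lambda\to\lambda_\infty\in[\lambda_-,\lambda_+]$ and $t\to t_\infty\in[-\infty,\infty]$. The following statements hold eventually.
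\begin{enumerate}
\item[(a)] If $t_\infty>2A$, the unspecialized state is the only global minimizer.
\item[(b)] If $t_\infty<2A$, the global minimizers are the relabelings of one site-symmetric state with $\Delta>\eta$.
\item[(c)] If $t_\infty=2A$, every global minimizer is a relabeling of one of the $K+1$ branches.
\end{enumerate}
\end{proposition}

The two terms in Eq.~\eqref{em} have different origins. To leading order the units are independent, and a unit with excess overlap $\eta x$ has the potential $\eta^4(tx^2/2-2Ax^3+Ax^4)$. The cubic term makes its onset discontinuous, by the Landau mechanism familiar from the mean-field Potts model \cite{Wu}. At $t=2A$ the wells $x=0$ and $x=1$ are degenerate, so this order does not select $m$. The selection is made by the interaction $G$. The linear part of $g$ keeps $\sum_i\bm J_i$ close to $\sum_j\bm B_j$, so the other units must compensate whenever one unit specializes.

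\subsection{The order in which units specialize}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Shape of $G$.} The bracket in Eq.~\eqref{G} is strictly convex in $y$. Its minimizer obeys the first of Eqs.~\eqref{rho} and increases from $0$ to $1$ with $r$. Differentiation gives
\[
G'(\rho)=\frac12-\frac{3r}4-\frac{y^2}4+(1+2A)y,\qquad G''(\rho)=\frac34-\frac{2+4A-y}{2\,dr/dy}.
\]
The power series $r(y)$ has positive coefficients, so $G''$ is strictly decreasing in $\rho$. Moreover,
\begin{equation}\label{ends}
G(0)=0,\qquad G(1)=1-\gamma,\qquad G'(0)=1-2\gamma,\qquad G'(1)=\tfrac12 .
\end{equation}
The mean of $G'$ exceeds both endpoint values. Hence $G$ is strictly convex up to some $\rho_{\rm i}\in(0,1)$ and strictly concave beyond it. Consider
\[
G(\rho)+(1-\rho)G'(\rho)-G(1)=Ay^2+\tfrac18y^4-\tfrac38r^2 .
\]
This function starts at $-\gamma$, has derivative $(1-\rho)G''$, and ends at $0$. It therefore has exactly one zero in $(0,1)$, and the zero lies below $\rho_{\rm i}$. This is $\rho_*$. With $\mu_*=G'(\rho_*)$, the function $G(\rho)-\mu_*\rho$ is minimal exactly at $\rho_*$ and at $1$. Also $\mu_*>G'(0)>G'(1)$.

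\emph{The lowest branch.} Restrict $t$ to a small fixed interval around $2A$. There each difference $e_m-e_{m-1}$ is strictly increasing in $t$ and has one zero. Put $\mu=-K\theta$, so that $e_m=\mathcal G-\mu m/K$. If $|\mu|>\sup|\partial_\rho\mathcal G|$, the lowest branch is $0$ or $K$. All changes thus occur at bounded $\mu$, where $t\to2A$ and $\mathcal G\to G$ in $C^2[0,1]$.

Fix $\rho_1\in(\rho_*,\rho_{\rm i})$. If $\mu$ converges, any limit of minimizing fractions $m/K$ minimizes $G(\rho)-\mu\rho$. Such a limit either lies in $[0,\rho_*]$ or equals $1$, and the latter requires $\mu\ge\mu_*$. In that case $e_m$ decreases strictly for $m/K$ near $1$, because $G'(1)<\mu_*$. The lowest branch therefore has $m\le\rho_1K$ or $m=K$.

For $m\le\rho_1K$ the sequence $e_m$ is strictly convex. Thus the zeros $\lambda_m$ of $e_m-e_{m-1}$ increase strictly with $m$, and the minimizer within this range advances by exactly one at each of them. At $\lambda_m$ we have $\mu=G'(m/K)+o(1)$. The difference $e_K-\min_{m\le\rho_1K}e_m$ decreases strictly with $\lambda$. It vanishes at one point $\lambda_{\rm av}$, where $\mu=\mu_*+o(1)$. The number $m_*$ of thresholds below $\lambda_{\rm av}$ is consequently $[\rho_*+o(1)]K$.

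Equation~\eqref{thresholds} follows from $d\mu/d\lambda=[1+o(1)]K/(2\eta^2)$. Along a stationary branch, $dF/d\lambda=K\varepsilon_g/\nu+{\rm const}$. At a crossing of branches $m<m'$, the error therefore drops by $[1+o(1)](m'-m)\nu\eta^2/(2K)$.

\emph{Global minimality.} Suppose that uniqueness or one of (i)--(iii) failed along a sequence with $K\to\infty$ and $b\to0$. Pass to a subsequence on which $\lambda$ and $t$ have limits. All thresholds have $t\to2A$, so each case of Proposition~\ref{global} gives a contradiction.
\end{proof}

Equation~\eqref{ends} explains why the cascade occurs for the whole class of activations. In units of $\eta^4/K$, the interaction cost of the first specialized unit is $1-2\gamma$, whereas the average cost over all $K$ units is $1-\gamma$. The difference $\gamma=g_4^2/(24g_2^2)$ is positive.

For ReLU at $b=0$, bounded $\mu$ means $t=2A+O(\kappa)$. Equations~\eqref{SC0} and \eqref{eta} then place every threshold at
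\begin{equation}
\alpha\beta=2\pi\Big[1+\Big(\frac2\pi-\frac{17}{30}\Big)\frac1{K^2}+O(K^{-3})\Big].
\end{equation}
The cascade thus collapses onto the high-temperature value $2\pi$ of Refs.~\cite{Oostwal,AR}. For a small fixed $b\ne0$, the window has width of order $1/K$, and the overlap jumps remain finite as $K\to\infty$.

\subsection{Behavior at finite temperature}

The new phases are also phases of the quenched model. The argument uses the stability of a forbidden region of order parameters under small perturbations, an idea developed for spin systems by Biskup and Chayes \cite{BC}.

\begin{theorem}\label{finite}
Fix $g$, $K$ and $b$ as in Theorem~\ref{main}, and let $\delta>0$. There is $\beta_0>0$ with the following property. Let $0<\beta<\beta_0$ and $\lambda=\nu\alpha\beta\in[\lambda_-,\lambda_+]$. Draw a training set, and then a student from its Gibbs measure. With probability tending to one as $N\to\infty$, the overlaps $(Q,R)$ lie within $\delta$ of a global minimizer of $F$ at some $\lambda'\in[\lambda_-,\lambda_+]$ with $|\lambda'-\lambda|<\delta$.
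\end{theorem}

\begin{proof}
By compactness and lower semicontinuity, $F-\min F\ge4c$ on the excluded set, for some $c>0$ independent of $\lambda$. Under the uniform measure on the spheres, $(Q,R)$ has density proportional to $(\det\Sigma)^{(N-2K-1)/2}$. This follows from the Wishart law of $\Sigma$ for Gaussian weights, conditioned on $Q_{ii}=1$. By Laplace's method it suffices to show that, with probability tending to one,
\begin{equation}\label{unif}
\sup_{\bm J}|\epsilon_t-\varepsilon_g|\le c\nu/(\lambda_+K).
\end{equation}
For $P\ge N$, the input matrix has operator norm at most $3\sqrt P$ with probability tending to one \cite{Vershynin}. On this event, $\sqrt{\epsilon_t}$ and $\sqrt{\varepsilon_g}$ are bounded and Lipschitz in $\bm J/\sqrt N$, uniformly in $N$ and $P$. It is therefore enough to prove Eq.~\eqref{unif}, with half the tolerance, on a net of $e^{c_1N}$ points. At each point $(\sigma-\tau)^2$ is subexponential, and Bernstein's inequality bounds the failure probability by $2e^{-c_2P}$. The constants $c_1,c_2$ do not depend on $\alpha$. The union bound succeeds once $\alpha\ge\lambda_-/(\nu\beta_0)$ is large enough.
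\end{proof}

For small $\delta$, the neighborhoods of the different phases are disjoint. Each partially specialized phase then occupies a nonempty interval of $\alpha$ at every $\beta<\beta_0$, and the overlaps cannot pass continuously from one phase to the next. No assumption of replica symmetry is needed.

\section{Conclusion}

At large finite width and high temperature, equivalent ReLU units do not specialize together. About $12\%$ of them specialize one by one, and the remainder follow in an avalanche. The site-symmetric ansatz gives the exact equilibrium before and after this cascade, but it misses a number of intermediate phases proportional to $K$.

The limits of the result are as follows. We send $N\to\infty$ first and give no explicit lower bound on $K$. The window is very narrow, of order $K^{-3}$ at $b=0$, so we do not expect existing simulations to resolve it. The bound $\beta_0$ depends on $K$ and $b$. Whether the cascade survives for arbitrarily large $K$ at a fixed $\beta$, and how $\rho_*$ would then vary along the line $\alpha_c(\beta)$ of Ref.~\cite{AR}, remain open.

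\appendix

\section{Construction of the partially specialized solutions}

We prove Proposition~\ref{branches} by treating $\kappa$ and $\rho=m/K$ as continuous parameters. Continuation in the width within a symmetry class was used by Arjevani and Field \cite{AF} for critical points of the ReLU population loss.

\subsection{Block matrices}

Let $\one_m$ be the indicator of the first $m$ units, $\Pi={\rm diag}(\one_m)$, $\chi=\one_m-\rho\one$ and $\Omega=I-\kappa\one\one^T$. We expand matrices in
\[
\Pi,\quad I-\Pi,\quad E:=\kappa\chi\chi^T,\quad \kappa\chi\one^T,\quad \kappa\one\chi^T,\quad \kappa\one\one^T .
\]
The first two coefficients, $z_1$ and $z_2$, are called the diagonal components. The remaining part is constant on each of the four blocks, with values $\kappa B_{kl}$. The passage between its four coefficients and the $B_{kl}$ is polynomial in $\rho$ in both directions. We use three rules.

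\emph{Products.} We have $\Pi\one=\chi+\rho\one$, $\Pi\chi=r(\chi+\rho\one)$, $\kappa\chi^T\chi=\rho r$ and $\chi^T\one=0$. Hence the structure constants are polynomial in $\rho$ and independent of $\kappa$. Diagonal components multiply as numbers.

\emph{Entrywise maps.} An analytic $f$ with $f(0)=0$ replaces $B_{kl}$ by $f(\kappa B_{kl})/\kappa$, and $z_k$ by $f(z_k+\kappa B_{kk})-f(\kappa B_{kk})$. These expressions are analytic at $\kappa=0$, where they equal $f'(0)B_{kl}$ and $f(z_k)$.

\emph{Sums.} The normalized trace $\kappa\tr$ is analytic and equals $\rho z_1+rz_2$ at $\kappa=0$. If also $f'(0)=0$, then $\kappa$ times the sum of $f$ over all entries is analytic and equals $\rho f(z_1)+rf(z_2)$ at $\kappa=0$.

A solution of the component equations gives a matrix solution whenever $K$ and $m$ are integers, including $m=0$ and $m=K$.

\subsection{Stationarity equations}

Write $R=S_0\one\one^T+\eta X$, $Q=Q_0+\eta^2Y$ and $\Lambda=\Lambda_0+\eta^2M$. Define
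\begin{equation}\label{U}
U(x)=\frac{a_0\eta^2x^2/2-\lambda h_{S_0}(\eta x)}{\eta^4}
=\frac t2x^2-2Ax^3-\lambda\sum_{n\ge4}\frac{h^{(n)}(S_0)}{n!}\eta^{n-4}x^n .
\end{equation}
At the base point $(\kappa,b,t)=(0,0,2A)$ this becomes $U_0(x)=Ax^2-2Ax^3-\gamma x^4$, and
\[
U_0(x)+\tfrac14x^4=Ax^2(1-x)^2 .
\]
The first of Eqs.~\eqref{stat} reads $\eta^2M_{ij}=\lambda[h'(C_0+\eta^2Y_{ij})-h'(C_0)]$ for $i\ne j$. Together with $Y_{ii}=0$, it determines $Y$ analytically from $M$. At the base point, $Y$ is $M$ with its diagonal components removed. The second of Eqs.~\eqref{stat} and the condition $\Sigma=\Lambda^{-1}$ become
\begin{gather}
U'(X)+MX+\frac{a_0'}{\eta^2}\one\one^TX+\frac{S_0}{\eta}M\one\one^T=0,\label{A1}\\
Y-XX^T-\frac{S_0}\eta(X\one\one^T+\one\one^TX^T)+\Sigma_0M(I+\eta^2\Sigma_0M)^{-1}\Sigma_0=0,\label{A2}
\end{gather}
where $U'$ acts entrywise and $\Sigma_0=\Omega/a_0+\kappa^2\one\one^T/(a_0'+\kappa a_0)$.

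Put $\tilde\Pi=\Omega\Pi\Omega=\Pi-\kappa(\chi\one^T+\one\chi^T+\rho\one\one^T)$ and $\tilde X=x\tilde\Pi+zE$. We look for a solution of the form
\begin{align}
X&=\tilde X+\eta\frac{\kappa^2}{S_0}w\,\chi\one^T+\eta\kappa^2\,\one(v_1\chi+v_2\one)^T,\label{X}\\
M&=d_1\Pi+d_2(I-\Pi)+q_1E+q_2\kappa(\chi\one^T+\one\chi^T)+q_3\kappa\one\one^T.\label{M}
\end{align}
The $I-\Pi$ component of Eq.~\eqref{A1} vanishes identically, and Eq.~\eqref{A2} is symmetric. There are thus ten equations for ten unknowns. Multiply the $\chi\one^T$, $\one\chi^T$ and $\one\one^T$ components of Eq.~\eqref{A1} by $\eta$. Since $S_0/\kappa=1+\kappa\hat s$, all ten equations are then analytic at the base point.

At that point they can be solved successively, using $\tilde\Pi^2=\tilde\Pi-E$, $\tilde\Pi E=rE$ and $E^2=\rho rE$.
\begin{enumerate}
\item The diagonal components give $d_1=x^2$, $d_2=0$ and $U_0'(x)+x^3=0$. We take the root $x=1$, at which the derivative is $2A$.
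\item The $\chi\one^T$ component of Eq.~\eqref{A1} gives $q_2=d_2-d_1=-1$.
\item The rest of Eq.~\eqref{A2} gives $w=q_2$, $q_3=0$ and $2q_1=-1+2rz+\rho rz^2$.
\item The $E$ component of Eq.~\eqref{A1} is
\begin{equation}\label{z}
(2A+r)z-1+q_1r(1+\rho z)=0 .
\end{equation}
Set $y=r(1+\rho z)$, so that $2\rho rq_1=y^2-r$. The derivative of the left side of Eq.~\eqref{z} with respect to $z$ is $2A+r/2+3y^2/2\ge2A$. Hence there is a unique root for every $\rho\in[0,1]$. Multiplying Eq.~\eqref{z} by $\rho r$ gives $(2A+r/2)y+y^3/2=(1+2A)r$, so $y$ is the minimizer in Eq.~\eqref{G}.
\item The last two components give $pv_1=0$ and $pv_2=-(\rho d_1+rd_2+q_3)$.
\end{enumerate}
Every step is nondegenerate, so the Jacobian is invertible for all $\rho\in[0,1]$. The implicit function theorem gives an analytic solution near the base point, uniformly in $\rho$. It has $\|M\|=O(1)$, so $\Lambda\succ0$ and the solution is a stationary point of $F$. The statements about $X$ follow from Eq.~\eqref{X}. For $m=0$ and $m=K$ we have $\chi=0$, which gives site symmetry. We also record that
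\begin{equation}\label{q1}
2\rho q_1=r(1+\rho z)^2-1+o(1)\ge-1-o(1).
\end{equation}

\subsection{Free energy}

Equation~\eqref{exact}, taken about the unspecialized state, gives
\begin{equation}\label{e}
e_m=\sum_{i,j}U(X_{ij})+\frac{a_0'}{2\eta^2}|X^T\one|^2+\frac{\lambda}{2\eta^4}\sum_{i,j}h_{C_0}(\eta^2Y_{ij})
+\frac{\tr\psi\big((I+\eta^2M\Sigma_0)^{-1}-I\big)}{2\eta^4}.
\end{equation}
By the rules above, $\kappa e_m$ is analytic. At $\kappa=0$, for any small $b$, the diagonal components obey the closed equations
\[
U'(x)+d_1x=0,\qquad d_1/(1+\eta^2d_1)=x^2,\qquad d_2=0 .
\]
These do not contain $\rho$. Thus $\kappa e_m=\rho\,\theta(b,t)$ at $\kappa=0$, where $\theta=U(x)+\psi(-\eta^2x^2)/(2\eta^4)$. It follows that $\mathcal G=(\kappa e_m-\rho\theta)/\kappa$ is analytic. At $b=0$, $\theta$ is the critical value of $tx^2/2-2Ax^3+Ax^4$ near $x=1$. This gives $\theta=0$ and $\partial_t\theta=1/2$ at $t=2A$.

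It remains to find the limit of $e_m$ as $\kappa\to0$ at $b=0$, $t=2A$ and fixed $\rho\in(0,1)$. Here $\eta=O(\kappa)$ and $U-U_0=O(\kappa^2)$, because $\bar h$ is even. The ten unknowns are within $O(\kappa)$ of their base values. All the following evaluations hold up to $O(\kappa)$.

The second term of Eq.~\eqref{e} vanishes to this accuracy. In the first, write $X=x\Pi+\kappa B$, with $B$ the $K\times K$ block-constant matrix. Then $\rho B_{11}=ry-1$ and $\kappa^2|B|^2=y^2-2ry+1$. Using $U_0'(1)=-1$ and $U_0''(0)=2A$, we obtain
\begin{equation}\label{e1}
\sum_{i,j}U(X_{ij})=mU_0(x)+1-ry+A(y^2-2ry+1).
\end{equation}
The third term is $|Y|^2/4$, and the fourth is $|\Omega M\Omega|^2/4$. By Eq.~\eqref{A2}, $\Omega M\Omega=\tilde X^2-\Omega Y\Omega+O(\kappa^2)$ in operator norm. With $d=y^2-r$, the base solution gives
\[
|\tilde X^2|^2=mx^4-1+y^4,\qquad \tr(\tilde X^2Y)=\tfrac12d^2+2\rho r,\qquad
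|\Omega Y\Omega|^2=\tfrac14d^2,\qquad |Y|^2=\tfrac14d^2+2\rho r .
\]
In the trace only off-diagonal entries contribute, since $Y_{ii}=0$. The third and fourth terms therefore add up to
\begin{equation}\label{e2}
\tfrac14(mx^4-1+y^4)-\tfrac18(y^2-r)^2-\tfrac12\rho r .
\end{equation}
Finally, $m[U_0(x)+x^4/4]=mAx^2(1-x)^2=O(\kappa)$. The sum of Eqs.~\eqref{e1} and \eqref{e2} is thus $G(\rho)$. The endpoints $\rho=0,1$ follow by continuity. \qed

\section{Global minimization of the free energy}

We prove Proposition~\ref{global}. All limits are taken along the given sequence, and $c$ denotes positive constants independent of $K$ and $b$. The plan is to compare an arbitrary $(Q,R)$ with a suitable stationary point, one row at a time.

\subsection{Reference states}

Note that $t\eta^2\to1-\lambda_\infty$. In case (a) we have $\lambda_\infty\le1$, and the reference is the unspecialized state. In case (c) we have $\lambda_\infty=1$, and the reference is a branch, to be chosen below. In both cases put $S=S_0$, $a=a_0$ and $\Delta=\Delta_\infty=0$.

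In case (b) we have $\lambda_\infty\ge1$. With $S$ and $C$ determined by Eqs.~\eqref{SC}, consider
\[
D(\Delta)=a-\lambda\,\frac{h'(S+\Delta)-h'(S)}{\Delta}.
\]
For $\Delta=x\eta$ with $x$ fixed, we have $S-S_0=O(\kappa\eta)$ and $C-C_0=O(\kappa^2\eta)$. Hence
\[
D(x\eta)=\eta^2[\,t-6Ax+(1-4\gamma\lambda)x^2+o(1)\,].
\]
This is negative at some fixed $x=\bar x>1$, because $t_\infty<2A$ and $1-4\gamma\lambda_\infty\le4A$. On compact subsets of $[0,1)$, $D$ converges uniformly to $\varphi'_{\lambda_\infty}(\Delta)/\Delta$, which is positive near $1$. So $D$ has a root $\Delta>\bar x\eta$ bounded away from $1$. The corresponding site-symmetric stationary point is our reference. By (G2), $\Delta$ tends to the minimizer $\Delta_\infty$ of $\varphi_{\lambda_\infty}$.

Every reference state has $S=O(\kappa)$, $Q^*_{ij}=O(\kappa)$ for $i\ne j$, and $\Lambda_*\succeq a_*I$. Here $a_*=a$ in cases (a) and (b), and $a_*=1-o(1)$ in case (c). The column sums of $R^*$ tend to $1$. Their spread $\omega=\sqrt\kappa\,|\Omega R^{*T}\one|$ vanishes in cases (a) and (b), and is $O(\eta^2)$ in case (c) by Eq.~\eqref{X}. We write
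\[
Z=R-S\one\one^T,\qquad Z^*=R^*-S\one\one^T,\qquad T=ZZ^T-Z^*Z^{*T}.
\]

\subsection{Reduction to single rows and pairs}

For $L\ge4$, define $\psi_L$ by $\psi_L(0)=\psi_L'(0)=0$ and $\psi_L''=\min(\psi'',L)$, with $\psi_L''=L$ on $(-\infty,-1]$. Then $\psi_L=\psi$ on $[-\frac12,\infty)$, and $\psi_L$ increases to $\psi$ as $L\to\infty$. For a symmetric matrix $B$, put $\Psi(B)=\tr\psi_L(a_*B)$.

\begin{lemma}\label{reduce}
Fix $L$. There is $\epsilon=O(\sqrt\kappa)$ such that, for every $(Q,R)$ and every partition of the student units into singletons and pairs $\mathcal I$,
\[
F-F^*\ge\frac12\tr H^T\Lambda_*H-\lambda\sum_{i,j}h_{R^*_{ij}}(H_{ij})+c|\Gamma|^2
+\Big(\frac12-\epsilon\Big)\sum_{\mathcal I}\Psi\big((\Gamma-T)_{\mathcal I}\big)-\epsilon\big(|H^T\one|^2+\omega^2|H|^2\big).
\]
The subscript $\mathcal I$ denotes a principal submatrix, and $c$ does not depend on $L$.
\end{lemma}

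\begin{proof}
With $s=SH\one$, we have $\delta\Sigma:=\Sigma-\Sigma_*=\Gamma-T-s\one^T-\one s^T$. The matrix $a_*\delta\Sigma$ is obtained from $W$ by multiplying on both sides with the contraction $(a_*\Sigma_*)^{1/2}$. Since $\psi$ is convex and nonnegative with $\psi(0)=0$, Jensen's inequality gives $\tr\psi(W)\ge\sum_v\psi(a_*v^T\delta\Sigma\,v)$ for every orthonormal basis $\{v\}$. Choosing a basis that diagonalizes each block, we find
\begin{equation}\label{jensen}
\tr\psi(W)\ge\sum_{\mathcal I}\Psi(\delta\Sigma_{\mathcal I}).
\end{equation}

Next we bound $s$. We have $HR^{*T}\one=\Gamma\one-\delta\Sigma\,\one-RH^T\one$ and $\|R\|\le\sqrt K$. Separating the constant part of $R^{*T}\one$ gives
\[
|H\one|\le2\sqrt K\big(|\Gamma|+\|\delta\Sigma\|+|H^T\one|+\omega|H|\big).
\]
Moreover, $\|\delta\Sigma\|^2=O(\tr\psi(W)+|\Gamma|^2)$. For $\|W\|\le1$ this follows from $\psi(x)\ge x^2/4$ on $(-1,1]$. For $\|W\|>1$ it follows from $\tr\psi(W)\ge1/4$ and $\|\delta\Sigma\|\le\|Q^*\|+|\Gamma|$. Consequently,
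\begin{equation}\label{s}
|s|^2=O(\kappa)\big[\tr\psi(W)+|\Gamma|^2+|H^T\one|^2+\omega^2|H|^2\big].
\end{equation}

The function $\Psi$ is nonnegative and convex with bounded Hessian, so $|\nabla\Psi|^2=O(\Psi)$. Hence
\[
\Psi(B+B')\ge(1-\sqrt\kappa)\Psi(B)-O(\kappa^{-1/2})|B'|^2 .
\]
The blocks of $s\one^T+\one s^T$ have total squared norm at most $8|s|^2$. We may therefore remove them from Eq.~\eqref{jensen}, at the cost of a factor $1-\sqrt\kappa$ and of $O(\sqrt\kappa)$ times the bracket in Eq.~\eqref{s}.

Finally, $h_{Q^*_{ij}}(\Gamma_{ij})\ge c\Gamma_{ij}^2$. For $|Q_{ij}|\le1/2$ this holds because $h''\to\bar h''\ge1$. Otherwise the left side is $\bar h(Q_{ij})+o(1)\ge1/8-o(1)$. Inserting these bounds into Eq.~\eqref{exact} proves the lemma.
\end{proof}

The terms belonging to a singleton row are
\begin{equation}
f_i=\frac a2|H_i|^2-\lambda\sum_jh_{R^*_{ij}}(H_{ij})+\Big(\frac12-\epsilon\Big)\psi_L(-a_*T_{ii}).
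\end{equation}
Let $u(z)=az^2/2-\lambda h_S(z)$. In cases (a) and (b) we have $u'(0)=u'(\Delta)=0$, and therefore
\begin{equation}\label{fi}
f_i=\sum_ju(Z_{ij})-u(\Delta)+\Big(\frac12-\epsilon\Big)\psi_L\big(a(\Delta^2-|Z_i|^2)\big).
\end{equation}
In case (c) this holds up to $o(1)$, because the rows of $R^*$ have norm $o(1)$. The Taylor coefficients of $h$ are nonnegative, so $\sum_jh(R_{ij})\le h(|R_i|)$. With $\zeta=|R_i|=|Z_i|+o(1)$, we obtain in all cases
\[
f_i\ge\frac{\zeta^2-\Delta_\infty^2}{2(1-\Delta_\infty^2)}-\lambda_\infty[\bar h(\zeta)-\bar h(\Delta_\infty)]
+\frac12\psi_L\Big(\frac{\Delta_\infty^2-\zeta^2}{1-\Delta_\infty^2}\Big)-o(1).
\]
As $L\to\infty$, the function on the right increases to $\varphi_{\lambda_\infty}(\zeta)-\varphi_{\lambda_\infty}(\Delta_\infty)$, which is positive on $[0,1]\setminus\{\Delta_\infty\}$.

Fix a small $\zeta_0>0$. Call row $i$ \emph{far} if $\big||Z_i|-\Delta_\infty\big|\ge\zeta_0$, and \emph{near} otherwise. By compactness, we can choose $L$ so that $f_i$ is bounded below by a positive constant on all far rows. In what follows, the constants in $O(\zeta_0)$ do not depend on $L$, and terms $o(1)$ may be absorbed into $O(\zeta_0)$.

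\subsection{Cases (a) and (b)}

Use the partition into singletons. Since $\Lambda_*=aI+a'\one\one^T$ with $a'\ge c$, Lemma~\ref{reduce} gives
\begin{equation}\label{ab}
F-F^*\ge\sum_if_i+c|\Gamma|^2+c|H^T\one|^2 .
\end{equation}
The Taylor coefficients of $h_S$ are nonnegative, and the cubic one is positive. For a near row this implies $\sum_jh_S(Z_{ij})\le h_S(|Z_i|)$, with equality only if $Z_i$ is a nonnegative multiple of a coordinate vector $\mathbf e_j$. Hence $f_i\ge f(|Z_i|)$, where
\[
f(\zeta)=u(\zeta)-u(\Delta)+(\tfrac12-\epsilon)\,\psi\big(a(\Delta^2-\zeta^2)\big),\qquad f(\Delta)=f'(\Delta)=0 .
\]
We claim that, for small $\zeta_0$, $f(\zeta)>0$ whenever $\zeta\ge0$, $\zeta\ne\Delta$ and $|\zeta-\Delta_\infty|<\zeta_0$.

If $\lambda_\infty\ne1$, then $f''\to\varphi''_{\lambda_\infty}>0$ near $\Delta_\infty$, and the claim follows. If $\lambda_\infty=1$ in case (a), then
\[
f(\zeta)=\zeta^2\big[\tfrac12t\eta^2-2A\eta\zeta+(A+O(\zeta_0))\zeta^2\big],
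\]
which is positive because $t_\infty>2A$. If $\lambda_\infty=1$ in case (b), expanding $u'(\zeta)/\zeta-u'(\Delta)/\Delta$ gives
\[
f'(\zeta)=\zeta(\zeta-\Delta)\big[(4A+O(\zeta_0))(\zeta+\Delta)-6A\eta\big].
\]
Integrate from $\Delta$, and use $\eta<\Delta/\bar x$ and $\Delta(2\zeta+\Delta)\le(\zeta+\Delta)^2$:
\[
f(\zeta)\ge[A-O(\zeta_0)](\zeta^2-\Delta^2)^2-A\eta(\zeta-\Delta)^2(2\zeta+\Delta)
\ge\Big[A-\frac A{\bar x}-O(\zeta_0)\Big](\zeta^2-\Delta^2)^2 .
\]
This proves the claim.

By Eq.~\eqref{ab}, $F\le F^*$ now forces $\Gamma=0$, $H^T\one=0$ and $Z_i=\Delta\mathbf e_{j(i)}$ for every $i$. If $\Delta>0$, the condition on the column sums makes $i\mapsto j(i)$ a permutation. This proves (a) and (b).

\subsection{Case (c)}

Given $(Q,R)$, say that row $i$ \emph{occupies} column $j$ if $|Z_i/\eta-\mathbf e_j|\le1/10$. Let $m$ be the number of occupied columns. Select one occupying row for each, and relabel so that row $i$ is selected for column $i$, for $i\le m$. Call the other occupying rows \emph{surplus}. From the $k$ rows occupying a given column, form $\lfloor k/2\rfloor$ disjoint pairs, and leave all remaining rows as singletons. There are at most twice as many surplus rows as pairs.

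We apply Lemma~\ref{reduce} with this partition and with branch $m$ as the reference. Put $\hat H=H/\eta$. Since $|X_i-\Pi_i|=o(1)$, we have $\Pi_i+\hat H_i=Z_i/\eta+o(1)$ in norm.

\emph{The matrix $M$.} Here $\Lambda_*=a_0I+a_0'\one\one^T+\eta^2M$. Let $\hat H'$ consist of the first $m$ rows of $\hat H$ with the entries $\hat H_{ii}$ set to zero. Substitute $\chi=\one_m-\rho\one$ in Eq.~\eqref{M}. The terms containing $\one$ contribute $O(\sqrt\kappa)(|\hat H|^2+|\hat H^T\one|^2)$ to $\tr\hat H^TM\hat H$. By the Cauchy--Schwarz inequality,
\[
\kappa|\hat H^T\one_m|^2\le\rho|\hat H'|^2+O(\sqrt\kappa)|\hat H|^2 .
\]
Together with Eq.~\eqref{q1}, $d_1\to1$ and $d_2\to0$, this gives
\[
\tfrac12\tr\hat H^TM\hat H\ge\tfrac12\sum_{i\le m}|\hat H_i|^2-\tfrac14|\hat H'|^2-o(1)\big(|\hat H|^2+|\hat H^T\one|^2\big).
\]
All errors involving column sums are absorbed by the term $a_0'|H^T\one|^2/2$.

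\emph{Pairs.} For a pair $\mathcal I=\{i,k\}$, the entries of $T_{\mathcal I}$ are $O(\eta^2)$, and $T_{ik}\ge\eta^2/2$. We claim that
\[
c\Gamma_{ik}^2+(\tfrac12-\epsilon)\Psi\big((\Gamma-T)_{\mathcal I}\big)
\ge(\tfrac12-\epsilon)\big[\psi_L(-a_*T_{ii})+\psi_L(-a_*T_{kk})\big]+c'\eta^4 ,
\]
with $c'>0$ independent of $\zeta_0$ and $L$. If $|\Gamma_{ik}|\ge\eta^{3/2}$, the first term suffices. Otherwise the block is small, and $\Psi$ equals $[\frac12+o(1)]\,[T_{ii}^2+T_{kk}^2+2(\Gamma_{ik}-T_{ik})^2]$. One of $|\Gamma_{ik}|$ and $|\Gamma_{ik}-T_{ik}|$ is at least $\eta^2/4$, which proves the claim.

If $n$ is the number of surplus rows, we have shown that
\begin{equation}\label{rows}
\frac{F-F^*}{\eta^4}\ge\sum_i\Big[\frac{f_i}{\eta^4}+\frac12\Pi_{ii}|\hat H_i|^2-o(1)|\hat H_i|^2\Big]-\frac14|\hat H'|^2+\frac{c'}2n .
\end{equation}
A far row contributes a positive amount, since its $f_i$ is bounded away from zero and $|\hat H_i|\le2/\eta$.

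\emph{Near rows.} The first two terms of $f_i/\eta^4$ are the sum over $j$ of the first-order Taylor remainders of $U$ at $X_{ij}$. By Eq.~\eqref{U}, $U''(x)=U_0''(x)+O(\zeta_0)(1+x^2)$ for $|\eta x|\le\zeta_0$. The third term is $[\frac14+O(\zeta_0)](2X_i\cdot\hat H_i+|\hat H_i|^2)^2$. Now replace $U$ by $U_0$ and $X_i$ by $\Pi_i$. Up to an error $O(\zeta_0)(|\hat H_i|^2+|\hat H_i|^4)$, the bracket in Eq.~\eqref{rows} becomes the first-order Taylor remainder at $\Pi_i$ of
\begin{equation}\label{V}
V(z)=\sum_jU_0(z_j)+\frac14|z|^4=A\sum_jz_j^2(1-z_j)^2+\frac14\sum_{j\ne k}z_j^2z_k^2 .
\end{equation}
Since $V$ and $\nabla V$ vanish at $\Pi_i$, this remainder is $V(\Pi_i+\hat H_i)$. The bounds $\sum_jz_j^3\le|z|^2\max_jz_j$ and $\sum_jz_j^4\le|z|^4$ also give
\begin{equation}\label{Vlow}
V(z)\ge A|z|^2\min_j|z-\mathbf e_j|^2 .
\end{equation}
There are three kinds of near rows.
\begin{enumerate}
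\item A selected row has $|\hat H_i|\le1/5$. By Eq.~\eqref{V}, $V\ge(\frac45)^2\big(A|\hat H_i|^2+\frac12|\hat H_i'|^2\big)$. This covers its share $\frac14|\hat H'_i|^2$ of the negative term in Eq.~\eqref{rows} and leaves at least $c|\hat H_i|^2$.
\item A row that occupies no column has $\Pi_i=0$ and $\min_j|\hat H_i-\mathbf e_j|\ge1/20$. By Eq.~\eqref{Vlow}, $V\ge c(|\hat H_i|^2+|\hat H_i|^4)$.
\item A surplus row has $V\ge0$ and $|\hat H_i|\le2$, and it receives $c'/2$ from the last term of Eq.~\eqref{rows}.
\end{enumerate}
These constants do not depend on $\zeta_0$, so for small $\zeta_0$ they dominate the errors. The right side of Eq.~\eqref{rows} is therefore positive unless $H=0$. If $H=0$, Eq.~\eqref{exact} gives $F-F^*\ge c|\Gamma|^2$. Thus every $(Q,R)$ either is a relabeled branch or has strictly higher free energy than some branch. This proves (c). \qed

\end{document}
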